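# The Price of Sparse Updates in Transfer Learning under Concept Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer by $\ell_1$ regularization follows a drifting regression model by rewriting only a few coefficients after each batch. We determine what this economy costs. Let an $s$-sparse vector in $\mathbb R^p$ change in $k$ coordinates per batch of $n$ Gaussian samples, and let the learner write $M\gtrsim k$ bits per batch to its persistent state. Up to logarithmic factors, the problem is governed by $d=\min\{s,\,k\max(1,p/M)\}$. For $n$ above $d$, the minimax tracking error is $\sigma^2d/n$, and a polynomial-time method attains it. For $n$ below $d$, errors compound until no learner beats the zero vector, even if it starts from the exact model and the noise is tiny. When $M$ is too small to improve the rate, we also find the exact constant. In particular, Transfer Lasso with any tuning needs about $\min\{s,\sqrt{kp}\}$ samples per batch, although about $k$ suffice without a limit on writing.

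## 1 Introduction

A regression model in service must be refitted as its environment drifts, and a new batch is often too small to determine it. Takada and Fujisawa [1] proposed Transfer Lasso for this situation. It penalizes both the $\ell_1$ norm and the $\ell_1$ distance from the previous estimate, so most coefficients either vanish or stay where they were. The aim is to ease the stability–plasticity dilemma. Ideally, the learner would rewrite few coefficients and need data only for those that have changed.

The theory in [1] covers one transfer step. In use, each estimate becomes the next initial estimate, and any evidence that the learner does not write down is lost. It is therefore unclear whether sparse updates can carry enough knowledge through a long sequence of sparse changes.

We answer this question for all learners, with no restriction on computation. First, we find the minimax error as a function of the amount written per batch. A learner that rewrites about as many numbers as the environment does gains at most logarithmic factors over the Lasso on a single batch. The full benefit of transfer requires about $p$ bits per batch. Second, we locate the batch size below which tracking collapses. Changes too small to be recorded accumulate, act as noise, and then conceal larger changes. Third, we give the exact asymptotic risk in the range where transfer can improve only the constant.

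Section 2 describes the learners, our algorithm, and related work. Section 3 states the results, and Section 4 concludes. Auxiliary results and all proofs are in the appendices.

## 2 Methods

### 2.1 Learners with a Write Budget

At times $t=1,\dots,T$ we observe
$$y_t=X_t\beta_t+\varepsilon_t ,$$
where $X_t\in\mathbb R^{n\times p}$ has $N(0,1)$ entries, $\varepsilon_t$ has $N(0,\sigma^2)$ entries, and all entries are independent. The path is fixed in advance and satisfies
$$\beta_0=0,\qquad \|\beta_t\|_0\le s,\qquad \|\beta_t-\beta_{t-1}\|_0\le k,\qquad \|\beta_t\|\le A. \tag{1}$$
Here $\|\cdot\|$ is the Euclidean norm. We write $L=\log p$.

**Definition 1 (Write Budget).** A learner keeps a record, initially empty. At time $t$ it reads the whole record and the batch $(X_t,y_t)$, and appends a binary word $m_t$. For each past record, the possible words form a prefix-free set. The estimate $\hat\beta_t$ is a function of $m_1,\dots,m_t$. The learner has *budget* $M\ge1$ if the lengths satisfy $|m_1|+\dots+|m_t|\le Mt$ for every $t$ and all data. It knows the problem parameters and may use a random seed free of charge.

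A learner with $M$ bits of memory has budget $M$. A learner with unlimited memory that rewrites $u$ stored numbers per batch has budget $O(uL)$, if addresses and values take $O(L)$ bits.

Sequential Transfer Lasso is of the second kind. It starts from $\hat\beta_0=0$ and takes
$$\hat\beta_t\in\operatorname*{argmin}_\beta\ \frac1{2n}\|y_t-X_t\beta\|^2+\lambda_t\Big(\alpha_t\|\beta\|_1+(1-\alpha_t)\|\beta-\hat\beta_{t-1}\|_1\Big). \tag{2}$$

### 2.2 Algorithm

Our algorithm spends most of its budget on coordinates that show no sign of change. Let $C$ be a large constant. Put $\lambda=C\sigma\sqrt{L/n}$, and divide the coordinates evenly into $\tau=\lceil CL^2p/M\rceil$ groups. Each batch is processed in four steps.

**Score.** Split the batch into halves $(X',y')$ and $(X'',y'')$, with $n'$ and $n''$ rows. With $\tilde\beta=\hat\beta_{t-1}$, compute
$$b_t\in\operatorname*{argmin}_b\big\{\|b-\tilde\beta\|_1:\ \|y'-X'b\|\le2\sigma\sqrt{n'}\big\},\qquad z_t=b_t+\frac1{n''}X''^\top(y''-X''b_t). \tag{3}$$
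Thus $b_t$ is a constrained Transfer Lasso with $\alpha=0$; set $b_t=\tilde\beta$ if it is infeasible. Round $z_t$ to multiples of $\sigma/\sqrt{np}$.

**Alarm.** Maintain a coarse model $\check\beta$, initially zero. Whenever $|z_{tj}-\check\beta_j|>2\lambda$, record $(j,z_{tj})$ and set $\check\beta_j=z_{tj}$.

**Scan.** For each level $l=0,\dots,l_{\max}=\lceil\log_2p\rceil$, divide time into rounds of $\tau2^l$ batches. A round visits each group for $2^l$ consecutive batches and records the scores of that group. Let $\bar z^{(l)}$ be the vector of average scores from the last completed round, or zero if there is none.

**Estimate.** Start from zero. For $l=l_{\max},\dots,0$, clip each coordinate to the interval $\bar z_j^{(l)}\pm\lambda2^{-l/2}$. Then clip it to $\check\beta_j\pm3\lambda$. Project the result onto the ball of radius $A$ to obtain $\hat\beta_t$.

If $s\le k\max(1,p/M)$, we use $\tilde\beta=0$ and omit the scans. If a score exceeds $A+\lambda$ in absolute value, or the budget would be exceeded, the learner writes a one-bit stop flag and outputs zero from then on.

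### 2.3 Related Work

The problem connects transfer learning, recursive sparse recovery, and learning under information constraints.

Transfer through a sparse difference of parameters is analyzed in [1–4], and a continual Lasso under task shift in [5]. These works do not ask how much any learner must write in order to follow a drifting parameter. In recursive sparse recovery, the time-uniform guarantees surveyed by Vaswani and Zhan [6] assume restricted isometry of order at least $s$, and hence $n\ge s$. Theorem 2 shows that a requirement of this order is unavoidable when $M\lesssim kp/s$.

The closest lower bounds concern a fixed sparse parameter. They are due to Shamir [7], Steinhardt and Duchi [8], and Braverman et al. [9]. We use their observation that a short message says little about most coordinates. Their bounds rely on observation noise and weaken as the signal-to-noise ratio grows, so they do not give the collapse in Theorem 2. Amiraz, Krauthgamer and Nadler [10] obtained upper bounds for distributed normal means by nominating large coordinates. Their exponent has the form found in Theorem 3, and our upper bound there adapts their idea. For memory bounds in dense regression with little or no noise see [11, 12], and for other recent trade-offs see [13]. The number of state changes was studied as a resource for streaming algorithms in [14].

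Several tools are borrowed. The score in (3) is a debiasing step [15]. The clipping follows the intersection-of-intervals method [16]. Lemma 6 is a form of Jayram's subadditivity inequality [17]. Our pruning of the posterior is related to Raz's truncation [18] and to density restoration [19]. Random projections of a posterior also appear in [11].

## 3 Theoretical Properties

### 3.1 Estimation Error

**Assumption 1 (Polynomial Scaling).** For a fixed $B\ge1$,
$$2\le k\le s\le p/2,\qquad n\le p^B,\qquad p\le T\le p^B,\qquad 0<\sigma\le A\le p^B\sigma .$$

This assumption holds throughout, and $p$ is sufficiently large. Constants $c,C>0$ depend only on $B$. Define
$$\mathcal R(M)=\inf_{\text{budget }M}\ \sup_{\text{paths (1)}}\ \max_{t\le T}\ \mathrm E\|\hat\beta_t-\beta_t\|^2,\qquad d=\min\Big\{s,\ k\max\Big(1,\frac pM\Big)\Big\}.$$

**Theorem 1 (Estimation Error).**

(a) If $n\ge d$, then $\mathcal R(M)\ge c\,\sigma^2d/(nL^2)$.

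(b) If $M\ge kL^3$ and $n\ge CdL^4$, then the algorithm of Section 2.2 has budget $M$ and risk at most $C\sigma^2dL^4/n$.

Ignoring logarithms, there are three regimes.

| Bits written per batch | Minimax error |
|---|---|
| $k\le M\le kp/s$ | $\sigma^2s/n$, as for the Lasso on one batch |
| $kp/s\le M\le p$ | $\sigma^2kp/(nM)$ |
| $M\ge p$ | $\sigma^2k/n$, as if $\beta_{t-1}$ were known |

The middle row quantifies the stability–plasticity dilemma: the amount written times the error is $\sigma^2kp/n$. Transfer improves the rate only when $M/p$ exceeds $k/s$, the fraction of the active coefficients that drift.

### 3.2 Collapse

**Theorem 2 (Collapse).** If $n\le d/L^{18}$, then $\mathcal R(M)=(1-o(1))A^2$ as $p\to\infty$.

The zero vector has risk at most $A^2$, so no learner does appreciably better than ignoring the data. With Theorem 1(b), this identifies $d$ as the critical batch size, up to logarithms.

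The theorem allows $\sigma=Ap^{-B}$ for any fixed $B$. By contrast, with $\sigma=0$ and exact arithmetic, the update $b_t$ in (3) tracks exactly from $O(kL)$ samples per batch and changes only $k$ coefficients. That noiseless guarantee does not survive even polynomially small noise.

The proof doubles a set of hidden coefficients in turn. The observation noise soon becomes negligible, and each coefficient is then concealed only by the learner's ignorance of the others. We handle this circularity by pruning the posterior after every batch so that it satisfies a pointwise inequality. The inequality makes the unknown coefficients behave like noise. This limits the information in the next word, which in turn limits the mass lost to pruning.

### 3.3 Exact Risk for Small Budgets

**Theorem 3 (Exact Risk).** Suppose that $s\ge kL^3$, $M\ge kL^4$, $Ms\le kp^{1-1/B}$, and $n/(sL)\to\infty$. Then
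$$\mathcal R(M)=(1+o(1))\,\frac{2\sigma^2s}{n}\left(\sqrt{\log\frac pM}-\sqrt{\log\frac sk}\right)^2 .$$

The minimax risk from one batch is asymptotically $2\sigma^2s\log(p/s)/n$ [20]. Hence, when $s$ and $M$ are $p^{o(1)}$, the past does not even improve the leading constant.

### 3.4 Consequence for Transfer Lasso

Call a minimizer of (2) *basic* if at most $n$ coordinates satisfy $\hat\beta_{tj}\notin\{0,\hat\beta_{t-1,j}\}$. A basic minimizer always exists (Appendix B.4), so a unique minimizer is basic.

**Corollary 4.** Run (2) with basic minimizers, storing each new coefficient in $O(L)$ bits. Let $\lambda_t$ and $\alpha_t$ be any functions of the current batch and the earlier estimates. If
$$n\le\min\{s,\sqrt{kp}\}/L^{18},$$
then the worst-case risk is at least $(1-o(1))A^2$.

This covers tuning by cross validation. For example, let $k=2$ and $s=\sqrt p$. Transfer Lasso then needs nearly $\sqrt p$ samples per batch, whereas the algorithm of Section 2.2 with $M=p$ needs $O(L^4)$.

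## 4 Conclusion

The accuracy and the critical batch size of transfer under sparse drift are both determined by $\min\{s,k\max(1,p/M)\}$. Tracking at the cost of the changes alone requires recording weak evidence about coefficients that appear unchanged. Our results concern isotropic Gaussian designs, finite precision, and worst-case drift. They do not conflict with the gains observed in [1], whose simulations use typically large changes. The logarithmic gaps in Theorems 1 and 2 remain open.

## A Additional Theoretical Properties

"With high probability" means with failure probability at most $p^{-D}$, where the constant $D$ can be made as large as needed by enlarging $C$. We may therefore intersect polynomially many such events. Failure contributes $o(\sigma^2/n)$ to the upper bounds, because the loss is at most $4A^2$.

Each lower bound is a bound on a Bayes risk, so there we may assume that the learner is deterministic.

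### A.1 One Batch

**Lemma 5.** Suppose that $\beta_t-\tilde\beta$ is the sum of an $r$-sparse vector and a vector of norm at most $\sigma$, both independent of batch $t$. If $1\le r\le p/2$ and $n'\ge CrL$, then $\|b_t-\beta_t\|\le C\sigma$ with high probability.

*Proof.* Write $y'-X'\tilde\beta=X'\Delta+\xi$, where $\Delta$ is the sparse part. The entries of $\xi$ are independent centered Gaussians of variance at most $2\sigma^2$, so $\|\xi\|\le2\sigma\sqrt{n'}$ with high probability. Also with high probability, $X'/\sqrt{n'}$ has restricted isometry constant $\delta_{2r}\le0.2$ [22]. Under this condition, $\ell_1$ minimization with a valid bound on the noise norm recovers every $r$-sparse vector to within a constant times that bound [21]. Thus $\|b_t-\tilde\beta-\Delta\|\le C\sigma$. ∎

Before rounding, the score satisfies
$$z_t-\beta_t=\frac1{n''}X''^\top\varepsilon''+\Big(\frac1{n''}X''^\top X''-I\Big)(\beta_t-b_t). \tag{4}$$
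Given the past and the first half of the batch, each coordinate of each term is an average of $n''$ independent centered variables. Their sub-exponential norms are at most $C\sigma$ and $C\|\beta_t-b_t\|$, respectively.

### A.2 Information in a Record

Let $H^2(P,Q)=\frac12\sum_m(\sqrt{P_m}-\sqrt{Q_m})^2$. Let $\psi(a,b)=2ab/(a+b)$, with $\psi(0,0)=0$.

**Lemma 6.** For $a,b\ge0$ and probability vectors $P,Q$,
$$\sum_m\psi(aP_m,bQ_m)\ge\psi(a,b)-8\min(a,b)\,H^2(P,Q). \tag{5}$$
Consequently, if $\mathbb P,\mathbb Q$ are laws of a record, and $P_t,Q_t$ are the laws of $m_t$ given the past, then $\mathrm{TV}(\mathbb P,\mathbb Q)^2\le8\sum_t\mathrm E_{\mathbb Q}H^2(P_t,Q_t)$.

*Proof.* Assume $a,b>0$ and put $x=a/(a+b)$. Direct expansion gives
$$1-\frac{\sum_m\psi(aP_m,bQ_m)}{\psi(a,b)}=\sum_m\frac{x(1-x)(P_m-Q_m)^2}{xP_m+(1-x)Q_m}\le\sum_m\frac{(P_m-Q_m)^2}{P_m+Q_m}\le4H^2(P,Q).$$
Since $\psi(a,b)\le2\min(a,b)$, (5) follows. Apply it at every past record, with $a,b$ the two probabilities of that record. Summing gives $1-\sum\psi(\mathbb P,\mathbb Q)\le8\sum_t\mathrm E_{\mathbb Q}H^2(P_t,Q_t)$. The left side equals $\frac12\sum(\mathbb P-\mathbb Q)^2/(\mathbb P+\mathbb Q)$, which is at least $\mathrm{TV}^2$ by Cauchy–Schwarz. ∎

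**Lemma 7.** Let $m$ be a function of independent variables $x_1,\dots,x_N$, with prefix-free range. Let $\Gamma_j(x)$ be the value of $H^2$ between the law of $m$ given $x_j=x$ and the law of $m$. Then $\sum_j\mathrm E\,\Gamma_j(x_j)\le\mathrm E|m|$.

*Proof.* We have $\mathrm E\,\Gamma_j(x_j)\le I(x_j;m)$. By independence, these mutual informations sum to at most the entropy of $m$, which is at most $\mathrm E|m|$. ∎

**Lemma 8 (Weak Coefficients).** Let $1\le h\le s$, $t_0=\lceil h/k\rceil$, and $a=\mu\sigma/\sqrt n>0$, with $ha^2\le A^2$. Let $r>1$ satisfy $x:=(r-1)^2\mu^2/n<1$. Then
$$\mathcal R(M)\ge ha^2\Big(1-\delta-\frac{2h}p\Big),\qquad\text{where }\ \delta^2=8t_0\exp\Big(\frac{(r-1)\mu^2}{2(1-x)}\Big)\Big(\frac{2M}p\Big)^{1-1/r}.$$

*Proof.* Choose distinct coordinates $J_1,\dots,J_h$ uniformly. Set coordinate $J_i$ to $a$ at time $\lceil i/k\rceil$.

Fix $i$ and the other locations $J_{-i}$. Let $\mathbb P_j$ be the law of the record at time $t_0$ when $J_i=j$. Let $\mathbb Q$ be its law when the $i$th coefficient instead multiplies a fresh Gaussian column that is not part of the design.

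Fix a past record and a time $t\ge\lceil i/k\rceil$. Let $g$ be the column multiplied by this coefficient, and put $U=(X_{J_{-i}},y)$. The law of $(U,g)$ is the same in all these experiments. Let $\Lambda$ be its density with respect to the product of its marginals. This is the likelihood ratio of $n$ Gaussian pairs with squared correlation $\varrho^2=a^2/(a^2+\sigma^2)$. A Gaussian integral gives
$$\|\Lambda\|_r^r=(1-\varrho^2)^{-(r-1)n/2}\big(1-(r-1)^2\varrho^2\big)^{-n/2}\le\exp\Big(\frac{r(r-1)\mu^2}{2(1-x)}\Big).$$

For fixed $U$, regard $m_t$ as a function of the remaining columns, taken to be independent Gaussians, and define $\Gamma_j(U,\cdot)$ as in Lemma 7. By convexity of $H^2$, the conditional laws of $m_t$ under $\mathbb P_j$ and $\mathbb Q$ satisfy $H^2\le\mathrm E\,\Gamma_j(U,g)$.

Average $\Gamma_j$ over the at least $p/2$ possible values of $j$. The average lies in $[0,1]$. Under the product of the marginals, its mean is at most $2\mathrm E_{\mathbb Q}[\,|m_t|\mid\text{past}\,]/p$. By Hölder's inequality, the average of $H^2$ is therefore at most
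$$\|\Lambda\|_r\big(2\,\mathrm E_{\mathbb Q}[\,|m_t|\mid\text{past}\,]/p\big)^{1-1/r}.$$
At earlier times $H^2=0$. Lemma 6, Jensen's inequality and the budget now show that the average of $\mathrm{TV}(\mathbb P_j,\mathbb Q)$ is at most $\delta$.

The posterior mean $\hat\beta$ of $\beta_{t_0}$ has entries in $[0,a]$ that sum to $ha$. Comparison with $\mathbb Q$ gives $\mathrm E\hat\beta_{J_i}\le a\delta+2ha/p$. The Bayes risk equals $ha^2-a\sum_i\mathrm E\hat\beta_{J_i}$, which proves the claim. ∎

## B Proofs

### B.1 Proof of Theorem 1

**(a)** Let $h=\lfloor c_0d\rfloor$ for a small constant $c_0$.

Suppose first that $h\ge k$. Then $d>k$, so $d\le kp/M$ and $t_0=\lceil h/k\rceil\le2c_0p/M$. Apply Lemma 8 with $r=1+L$ and $\mu=1/(2L)$. We have $ha^2\le\sigma^2\le A^2$, $x\le1/4$, and $\delta^2\le Ct_0M/p$. For small $c_0$, the risk is at least $ha^2/2$.

If $h<k$, then $k>c_0d$. Give $k$ fixed coordinates of $\beta_1$ independent random values $\pm\sigma/(2\sqrt n)$. Sign patterns differing in one place have Kullback–Leibler divergence $1/2$. Assouad's lemma gives risk at least $ck\sigma^2/n$ at time 1.

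**(b)** Suppose first that $d<s$. Multiply (4) by the indicator of $\|b_t-\beta_t\|\le C\sigma$. This gives martingale differences with the conditional moment bounds stated after (4). Bernstein's inequality shows that, with high probability, every coordinate of their average over any $2^l$ consecutive times is at most $\frac12\lambda2^{-l/2}$ in absolute value. For $l\le l_{\max}$, rounding adds at most the same amount.

By Lemma 5, also with high probability, $\|\hat\beta_{t-1}-\beta_{t-1}\|\le\sigma$ implies $\|b_t-\beta_t\|\le C\sigma$ for every $t$. We work on these events and prove $\|\hat\beta_t-\beta_t\|\le\sigma$ by induction. By the induction hypothesis, all the indicators up to time $t$ equal one.

All scores so far have error at most $\lambda$. Hence $\|\check\beta-\beta_t\|_\infty\le3\lambda$. An alarm at $j$ also requires a change of the true coefficient since the previous alarm at $j$, or since time zero. There are thus at most $kt$ alarms, costing $O(kLt)$ bits. The scans cost $O(L^2\lceil p/\tau\rceil)$ bits per batch. The total is at most $Mt$, so the learner does not stop.

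Call $j$ *$l$-stable* if its coefficient has not changed during the last $2\tau2^l$ batches. At most $2k\tau2^l$ coordinates are not $l$-stable.

If $j$ is $l$-stable, the intervals of levels $l,\dots,0$ all contain $\beta_{tj}$. This remains true at a level with no completed round, since then $\beta_{tj}=0$. Clipping to an interval that contains $\beta_{tj}$ cannot increase the error, so the error in coordinate $j$ is at most $2\lambda2^{-l/2}$. Every coordinate has error at most $6\lambda$. The final projection cannot increase the total error.

Grouping the coordinates by their highest stable level gives
$$\|\hat\beta_t-\beta_t\|^2\le72k\tau\lambda^2+\sum_{l<l_{\max}}4k\tau2^l\cdot4\lambda^22^{-l}+4p\lambda^22^{-l_{\max}}\le\frac{C\sigma^2dL^4}{n}.$$
The right side is at most $\sigma^2$ by the condition on $n$, which closes the induction.

If $d=s$, apply Lemma 5 with $\tilde\beta=0$ and $r=s$. The alarm analysis is unchanged. Clipping zero to $\check\beta_j\pm3\lambda$ leaves every null coordinate at zero, so the squared error is at most $36s\lambda^2$. ∎

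### B.2 Proof of Theorem 2

The zero estimate gives $\mathcal R(M)\le A^2$. For the lower bound, put
$$h=\lceil nL^8\rceil,\qquad \rho=L^{-3},\qquad\zeta=L^{-7}.$$

If $k\ge h$, draw $\beta_1$ uniformly from the sphere of radius $A$ in $k$ fixed coordinates. Given the batch, its component in the kernel of the corresponding $n\times k$ design is symmetric about zero. The Bayes risk is thus at least $A^2(1-n/k)=(1-o(1))A^2$.

Assume from now on that $k<h$. Then $d>k$, so $d\le kp/M$. Also $2h\le s$ and $h\le p/8$.

**The random path.** Pair the coordinates into $\lfloor p/2\rfloor$ *slots*. Under the prior $\pi$, let $\theta=(J_i,\phi_i)_{i\le h}$ consist of distinct uniform slots $J_i$ and independent uniform unit vectors $\phi_i\in\mathbb R^2$. The vector $\beta_t$ equals $a_i\phi_i$ in slot $J_i$ and is zero elsewhere.

The weights $a_i=a_i(t)$ are deterministic and start at zero. Let $N_0=\lceil\log_2(A/\sigma)\rceil$. In sweep $l=0,\dots,N_0$, raise the weights to $2^{l-N_0}A/\sqrt h$, treating $\lfloor k/2\rfloor$ of them per batch. The path satisfies (1). It reaches norm $A$ at a time $t_0\le CLh/k$, so
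$$Mt_0\le p/L^8. \tag{6}$$
During the first sweep, all weights are at most $\sigma/\sqrt h$. Afterwards, they are positive and within a factor 2 of each other.

Let $\mathsf K$ be the Markov kernel that picks $i$ uniformly and redraws $(J_i,\phi_i)$ from $\pi$ given the rest. It is reversible for $\pi$. Call a nonnegative function $f$ *regular* if
$$\mathsf Kf\ge(1-\zeta)f\qquad\pi\text{-almost everywhere}.$$

#### Step 1. Regular densities are spread out

Let $I$ be $\{1,\dots,h\}$, or this set with one index removed. Put
$$\omega=(J,(\phi_j)_{j\notin I}),\qquad u=(\bar a_j\phi_j)_{j\in I},$$
where the $\bar a_j$ are positive, within a factor 2 of each other, and satisfy $\sum\bar a_j^2=1$. Thus $1/(4h)\le\bar a_j^2\le5/h$.

**Lemma 9.** Let $\theta$ have a regular density $f$ with respect to $\pi$. Let $v$ satisfy $\|v\|\le1$ and be conditionally independent of $\theta$ given $\omega$. Then $R=|\langle u,v\rangle|$ satisfies
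$$\mathrm E\big[\mathbf 1\{R>\rho\}(1-R)^{-n}\big]\le e^{-L^2/100}.$$

*Proof.* We have $f\le(1-\zeta)^{-N}\mathsf K^Nf$ for every $N$. At the cost of this factor, we may therefore run the chain for $N$ steps before drawing $v$.

Let $S\subset I$ be the indices never picked. Given the picks, the final $\omega$, the vector $v$ and $(\phi_j)_{j\in S}$, the other $\phi_j$ with $j\in I$ are independent and uniform. For integers $1\le q\le h$,
$$\mathrm P(|S|\ge q)\le\binom hq(1-q/h)^N\le(e^{1-N/h}h/q)^q. \tag{7}$$

First take $q=\lceil\rho^2h/20\rceil$ and $N=\lceil h\log(20e^2/\rho^2)\rceil$. Then (7) is at most $e^{-q}$. If $|S|<q$, the indices in $S$ contribute at most $\sqrt{5|S|/h}\le\rho/2$ to $R$. By Hoeffding's inequality, the others contribute more than $\rho/2$ with probability at most $2e^{-\rho^2h/40}$. Since $\zeta N=o(\rho^2h)$, under $f$ we obtain
$$\mathrm P(R>\rho)\le e^{-\rho^2h/50}.$$

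Next let $0<x\le x_0$, where $x_0$ is a small absolute constant. Take $q=\lceil h/2\rceil$ and $N=\lceil h\log(1/x)\rceil$. If $1-R\le x$, then $\|u\mp v\|^2\le2x$ for one of the signs. Hence $\|\phi_j\mp v_j/\bar a_j\|\le8\sqrt x$ for all but $h/8$ indices. If also $|S|<q$, at least $h/4$ of these indices were redrawn. A uniform point on the circle lies in a given disc of radius $8\sqrt x$ with probability at most $8\sqrt x$. Thus, under $f$,
$$\mathrm P(1-R\le x)\le x^{-3\zeta h}\Big[(2ex)^{h/2}+2^{h+1}(8\sqrt x)^{h/4}\Big]\le x^{h/10}.$$

Summing over dyadic ranges of $1-R$ bounds the expectation by $x_0^{-n}e^{-\rho^2h/50}+2^{n+1}x_0^{h/10-n}$. The claim follows from $\rho^2h\ge nL^2$. ∎

#### Step 2. Unknown coefficients act as noise

Let $\xi$ be a standard Gaussian vector, $\|\delta\|\le1/L$, and $0\le\Gamma\le1$. Under the shifted law, the likelihood ratio exceeds $4/3$ with probability at most $e^{-cL^2}$. Therefore
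$$\mathrm E\,\Gamma(\xi+\delta)\le\tfrac43\,\mathrm E\,\Gamma(\xi)+p^{-4}. \tag{8}$$
A similar inequality holds for a noiseless response.

**Lemma 10.** Let $\theta$ have a regular density, and let $Z$ be an independent $n\times2|I|$ standard Gaussian matrix. For fixed $\|\delta\|\le1/L$ and measurable $0\le\Gamma\le1$,
$$\mathrm E\,\Gamma(\omega,Z,Zu+\delta)\le4\,\mathrm E\,\Gamma(\omega,Z,Zu)+p^{-2}.$$

*Proof.* We prove the bound with $Zu$ replaced by $\gamma Zu+\sqrt{1-\gamma^2}\,\xi$, uniformly in $0<\gamma<1$. Letting $\gamma\to1$ gives the claim for continuous $\Gamma$. Approximation in $L^1$ of the sum of the two laws gives it for measurable $\Gamma$. By rotating the rows, we may assume that $\delta$ affects only the first response.

Let $e_r$ be the orthonormal Hermite polynomials. Given $u$, Mehler's formula gives the density of one row and its response with respect to the standard Gaussian law $Q$:
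$$\Lambda_u(z,y)=\sum_{r\ge0}\gamma^re_r(\langle z,u\rangle)e_r(y).$$
Since $\mathrm E\,e_r(\langle z,u\rangle)e_r(\langle z,u'\rangle)=\langle u,u'\rangle^r$, we have $\mathrm E_Q\Lambda_u\Lambda_{u'}\le(1-R)^{-1}$, where $R=|\langle u,u'\rangle|$.

Let $W$ consist of $\omega$ and rows $2,\dots,n$ with their responses. Let $D(W)$ be the density of these rows given $\omega$, with respect to the Gaussian law. Let $\nu$ be the law of $u$ given $W$, and put
$$V(W)=\iint\mathbf 1\{R>\rho\}(1-R)^{-1}\,d\nu(u)\,d\nu(u').$$
By Bayes' formula, $\mathrm E_\omega\mathrm E_Q[D^2V]\le\mathrm E[\mathbf 1\{R>\rho\}(1-R)^{-n}]$, where on the right $u,u'$ are independent copies given $\omega$. Lemma 9 bounds this by $e^{-L^2/100}$.

Under the true law, it follows that
$$\mathrm P(D<p^{-3})\le p^{-3},\qquad \mathrm E[V;D\ge p^{-3}]\le p^3e^{-L^2/100}.$$
Hence $V\le e^{-L^2/200}$ with probability at least $1-2p^{-3}$. Fix such a $W$.

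The conditional density of the first row and its response is $F=\int\Lambda_u\,d\nu=1+\sum_{r\ge1}F_r$. Here the $F_r$ are orthogonal polynomials of degree at most $2r$, and $\|F_r\|_2^2\le\iint R^r\,d\nu\,d\nu$. With $r_0=\lceil L\rceil$ we have $V\le\rho^{r_0}$, so
$$\|F_r\|_2^2\le2\rho^r\quad(r\le r_0),\qquad\sum_{r>r_0}\|F_r\|_2^2\le3\rho^{r_0}.$$
In particular $\|F\|_2\le2$.

Gaussian hypercontractivity [23] gives $\|F_r\|_q\le(q-1)^r\|F_r\|_2$ for $q\ge2$. Taking $q=L$ yields $\|\sum_{1\le r\le r_0}F_r\|_q\le2L^{-1/2}$. Markov's inequality, applied to the two parts of the series, gives
$$Q(|F-1|>1/2)\le(8L^{-1/2})^L+48\rho^{r_0}\le p^{-8}.$$
Thus every function $0\le\Gamma\le1$ of the first row and its response satisfies
$$\mathrm E_Q[F\Gamma]\le\tfrac32\mathrm E_Q\Gamma+2p^{-4},\qquad\mathrm E_Q\Gamma\le2\mathrm E_Q[F\Gamma]+p^{-8}.$$
Apply the first inequality to the shifted function, then (8), then the second inequality. The factors multiply to 4. Averaging over $W$ completes the proof. ∎

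#### Step 3. One word reveals little

Fix a time $t\le t_0$, a past record, and an index $i$. The next word $m$ is a function of the batch, and $|m|\le p$ by (6). Let $P_\theta$ be its law.

Take $I=\{1,\dots,h\}\setminus\{i\}$. Let $Z$ contain the design columns in the slots $J_{-i}$, and let $x\in\mathbb R^{n\times2}$ contain those in slot $J_i$. The response is $y_0+a_ig$, where $y_0$ includes the other slots and the noise. The vector $g=x\phi_i$ is standard Gaussian and independent of $(\theta,Z,y_0)$.

Define the *decoupled* batch to have the same design and the response $y_0+a_ig'$, where $g'$ is a fresh Gaussian vector. Let $P^i_\theta$ be the law of $m$ on this batch. It does not depend on $(J_i,\phi_i)$.

**Lemma 11.** Let $\theta$ have a regular density, and obtain $\theta'$ by redrawing index $i$. Then
$$\mathrm E\,H^2(P_{\theta'},P^i_\theta)\le C\,(\mathrm E|m|+1)/p,$$
where $m\sim P_\theta$ on the right.

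*Proof.* For $0\le\Gamma\le1$, we claim that each of
$$\mathrm E\,\Gamma(\omega,Z,y_0+a_ig,g),\qquad\mathrm E\,\Gamma(\omega,Z,y_0+a_ig',g) \tag{9}$$
is at most four times the other plus $2p^{-2}$.

Condition on $g$ and $g'$. Except with probability $p^{-2}$, we have $\|g-g'\|\le\sqrt{h/5}/L$. During the first sweep, apply (8) to the noise, using $a_i/\sigma\le h^{-1/2}$. In later sweeps, $y_0=(\sum_{j\in I}a_j^2)^{1/2}Zu+\varepsilon$, and $a_i^2/\sum_{j\in I}a_j^2\le5/h$. Condition on $\varepsilon$ as well and apply Lemma 10. This proves the claim.

Put $U=(J_{-i},Z,y)$. For fixed $U$, regard $m$ as a function of the remaining columns, taken to be independent Gaussians. For each of the at least $p/4$ slots $j$ outside $J_{-i}$, define $\Gamma_j(U,x)$ as in Lemma 7. Let $\bar\Gamma(U,g)$ be its average over such slots $j$, a uniform unit vector $\phi$, and a Gaussian matrix $x$ conditioned on $x\phi=g$.

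Given $\theta_{-i}$, the variable $U$ has the same law in the decoupled batch as in a real batch with parameter $\theta'$. Convexity of $H^2$ gives
$$\mathrm E\,H^2(P_{\theta'},P^i_\theta)\le\mathrm E\,\bar\Gamma(J_{-i},Z,y_0+a_ig,g).$$
Use (9) to replace the response by $y_0+a_ig'$. Then $x$ is independent of $U$, and Lemma 7 bounds the right side by
$$16\,\mathrm E_{\rm decoupled}|m|/p+2p^{-2}.$$
Finally, apply (9) in the other direction, to $|m|/p$ averaged over the rest of the design. This gives $\mathrm E_{\rm decoupled}|m|/p\le4\mathrm E|m|/p+2p^{-2}$. ∎

#### Step 4. Pruning restores regularity

From now on, expectations are over $\theta\sim\pi$ and $\theta'\sim\mathsf K(\theta,\cdot)$. For bounded $w\ge0$, write $w=w(\theta)$ and $w'=w(\theta')$, and define
$$\Phi(w)=\mathrm E\,\psi(w,w')-(1-\zeta)\,\mathrm Ew.$$
Then $\Phi(1)=\zeta$. Since $\psi(a,b)\le(a+b)/2$, we also have $\Phi(w)\le\zeta\,\mathrm Ew$.

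**Lemma 12.** For every bounded $w_0\ge0$, there is a regular $w$ with $0\le w\le w_0$ and $\Phi(w)\ge\Phi(w_0)$.

*Proof.* The function $\psi$ is concave and Lipschitz. Hence $\Phi$ is weakly upper semicontinuous on the weakly compact set $\{0\le w\le w_0\}\subset L^2(\pi)$, and it has a maximizer $w$.

For any measurable $S$, the function $(1-x\mathbf 1_S)w$ is feasible for $0\le x\le1$. The derivative of $\Phi$ at $x=0$ is therefore nonpositive. By the symmetry of $(\theta,\theta')$, this says
$$(1-\zeta)\,\mathrm E[\mathbf 1_S(\theta)w]\le\mathrm E\Big[\mathbf 1_S(\theta)\frac{4ww'^2}{(w+w')^2}\Big]\le\mathrm E[\mathbf 1_S(\theta)w'].$$
Since $S$ is arbitrary, $\mathsf Kw\ge(1-\zeta)w$. ∎

We attach a regular function $w_\Pi$ to each record $\Pi$. The empty record gets $w=1$. Given $w_\Pi$, obtain $w_{(\Pi,m)}$ by applying Lemma 12 to $w_\Pi(\theta)P_\theta(m)$. By induction, $w_\Pi(\theta)\le\mathrm P(\Pi\mid\theta)$.

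Let $w=w_\Pi$, and let $i$ be the index picked by $\mathsf K$. Then
$$
\begin{aligned}
\Phi(w)-\sum_m\Phi(w_{(\Pi,m)})
&\le8\,\mathrm E\big[\min(w,w')H^2(P_\theta,P_{\theta'})\big]\\
&\le32\,\mathrm E\big[w\,H^2(P_{\theta'},P_\theta^i)\big]\\
&\le\frac Cp\,\mathrm E\Big[w\sum_mP_\theta(m)(|m|+1)\Big].
\end{aligned}
$$
The first line is (5). The second uses the triangle inequality through $P^i_\theta=P^i_{\theta'}$ and the symmetry of $(\theta,\theta')$. The third is Lemma 11 for the density $w/\mathrm Ew$.

Sum over all records before time $t_0$. Since $w_\Pi\le\mathrm P(\Pi\mid\theta)$, the budget and (6) bound the total loss by $C(M+1)t_0/p\le CL^{-8}$. The records at time $t_0$ therefore satisfy
$$\zeta\sum_\Pi\mathrm Ew_\Pi\ge\sum_\Pi\Phi(w_\Pi)\ge\zeta-CL^{-8}.$$
Thus the functions $w_\Pi$ retain mass at least $1-C/L$ of the joint law of $(\theta,\Pi)$.

Each record determines an estimate $\hat\beta$. Apply Lemma 9 to $w_\Pi/\mathrm Ew_\Pi$, with $I=\{1,\dots,h\}$ and $v$ the restriction of $\hat\beta/\|\hat\beta\|$ to the slots $J$. Take $v=0$ if $\hat\beta=0$. Outside a fraction $e^{-L^2/100}$ of the retained mass,
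$$|\langle\hat\beta,\beta_{t_0}\rangle|\le\rho A\|\hat\beta\|,\qquad\text{and hence}\qquad\|\hat\beta-\beta_{t_0}\|^2\ge(1-\rho^2)A^2.$$
The Bayes risk is therefore at least $(1-o(1))A^2$. ∎

### B.3 Proof of Theorem 3

Measure coefficients in units of $\sigma/\sqrt n$. Put
$$\Theta=\sqrt{2\log(p/M)},\qquad\Xi=\sqrt{2\log(s/k)}.$$
The hypotheses give $\Theta-\Xi\ge c\sqrt L$ and $s/p\to0$. We must show that the risk is $(1+o(1))s(\Theta-\Xi)^2$. Fix $0<\eta<1$.

**Lower bound.** Apply Lemma 8 with $h=s$, $\mu=(1-\eta)(\Theta-\Xi)$, and $r=\Theta/\mu$. Since $n/(sL)\to\infty$, the norm constraint holds and $x=o(1)$. We obtain
$$\log\delta^2\le\tfrac12\big[\Xi^2+\mu(\Theta-\mu)-\Theta(\Theta-\mu)\big]+o(L)=\tfrac12\big[\Xi^2-(\Theta-\mu)^2\big]+o(L)\to-\infty.$$
The risk is thus at least $(1-o(1))s\mu^2$.

**Upper bound: the scores.** Reserve $n_1=o(n)$ rows of each batch, with $n_1/(sL)\to\infty$. On these rows, compute (3) with $\tilde\beta=0$, and soft-threshold the score at its high-probability error bound. By Lemma 5 and (4), the result has squared error at most $C\sigma^2sL/n_1=o(\sigma^2)$ in the original units.

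Use this estimate as $b_t$, and compute the score from the remaining rows. By (4) and Bernstein's inequality, with high probability,
$$\max_t\|z_t-\beta_t-G_t\|_\infty=o(\sqrt L).$$
Here the vectors $G_t=X''^\top\varepsilon''/\|\varepsilon''\|$ are independent and standard Gaussian. Rounding does not affect this bound. Run the alarm step and the stopping rule of Section 2.2, with $\lambda=C\sqrt L$.

**The learner.** Replace the scans by rounds of length $\tau=\lfloor s/(kL)\rfloor\ge L^2-1$. The first time in a round that $|z_{tj}|>\Theta+2\eta\sqrt L$, nominate $j$ and record its scores for $\lceil L\rceil$ consecutive batches.

To form the estimate, use the last round whose measurements are finished. Let $v_j$ be the average of the recorded scores if $j$ was nominated and this average exceeds $\eta\sqrt L$ in absolute value. Otherwise, or if no round is finished, put $v_j=0$. Clip $v_j$ to $\check\beta_j\pm3\lambda$, and project onto the ball in (1).

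**The budget.** A coordinate that is currently zero can be nominated only if $|G_{tj}|>\Theta+\eta\sqrt L$. This has probability at most $(M/p)p^{-\eta^2/2}$. With high probability, there are at most $C(Mp^{-\eta^2/2}+L)$ such nominations per batch.

Other nominations number at most $s+k\tau\le2s$ per round, and at most $kt$ by any time $t$ in the first round. Hence there are at most $CkLt$ of them by time $t$. Each nomination costs $O(L^2)$ bits. Since $M\ge kL^4$, the total cost, including alarms, is $o(M)t$.

**The error.** The measurements used at time $t$ lie within the last $3\tau$ batches. The coordinates that changed in this period contribute at most $3k\tau\cdot36\lambda^2\le Cs$.

Consider the other coordinates. With high probability, every average of $\lceil L\rceil$ consecutive values $G_{tj}$ is $O(1)$. Null coordinates are therefore estimated as zero, and nominated coordinates have error at most $2\eta\sqrt L$.

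If $|\beta_{tj}|\ge\Theta-\Xi+4\eta\sqrt L$, the nomination threshold is crossed whenever $\operatorname{sgn}(\beta_{tj})G_{tj}>\Xi-\eta\sqrt L$. If $\Xi\le\eta\sqrt L$, this event has probability at least $1/2$. Otherwise its probability is at least
$$cL^{-1/2}e^{-(\Xi-\eta\sqrt L)^2/2}\ge cL^{-1/2}(k/s)\,p^{\eta^2/2}.$$
In either case, a round misses $j$ with probability at most $e^{-L^2/3}$. With high probability all such coordinates are nominated, and the squared error is at most
$$s\big(\Theta-\Xi+4\eta\sqrt L\big)^2+Cs.$$
Letting $\eta\to0$ in the two bounds proves the theorem. ∎

### B.4 Proof of Corollary 4

Suppose that a minimizer of (2) has more than $n$ coordinates outside $\{0,\hat\beta_{t-1,j}\}$. Then $X_t$ has a nonzero null vector supported on them. Along this vector the objective is locally affine, hence constant until some coordinate reaches one of its two anchor values. Move in a direction in which this happens. Repeating the step produces a basic minimizer.

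Now record every change of the estimate, together with its index. There are at most $n$ new nonzero values per batch. Each reset to zero can be charged to an earlier nonzero assignment. At most $2nt$ changes therefore occur by time $t$, and the learner has budget $M=O(nL)$.

If $n\le\sqrt{kp}/L^{18}$, then $kp/M\ge nL^{18}$ for large $p$. Together with $s\ge nL^{18}$, this gives $d\ge nL^{18}$, and Theorem 2 applies. ∎
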